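\documentclass[prl,amsmath,amssymb]{revtex4}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Free energy and glass transition in matrix models of random RNA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Gaussian and the chiral Penner matrix models of RNA, which include
pseudoknots of every genus, are studied for a quenched sequence of $L$
independent, identically distributed bases with strictly positive pair
weights. For matrix size $N\ll L$ the free energy is given by a finite
variational problem. For $N=L^{a+o(1)}\gg L$ it is the Legendre transform of a
concave function defined by a limit in the planar model: the best pairing of
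two random strands with a given mutual information. The same function gives
the distribution of weight among pseudoknot shapes of genus of order
$L/\ln L$. For four equiprobable bases with Watson--Crick energies and genus at
most $\theta L/(2\ln L)$, where $0<\theta<\frac14\ln3$, a glass transition is
proved: the entropy of the shape is extensive at high temperature and $o(L)$
at low temperature.
\end{abstract}

\maketitle

The matrix model of Orland and Zee \cite{OZ} sums over the foldings of an RNA
chain and gives a folding of genus $g$ the weight $N^{-2g}$. For a homopolymer
it reduces to a single matrix and can be solved \cite{VOZ}. Garg, Bhadola and
Deo \cite{GBD} added a Penner interaction (see also \cite{BGD}). They observed
numerically that small and large $N$ behave differently, and they suggested
that the models with and without this interaction may be glassy. Glassiness in
RNA is usually attributed to disorder in the sequence. However, the theory of
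random sequences, both physical \cite{BH} and rigorous \cite{GK}, has been
developed at genus zero. The closest results at high genus come from group
theory. Calegari and Walker, and Calegari and Maher \cite{CW}, showed that
stable commutator length grows like $L/\ln L$ on random words. That quantity
concerns complete Watson--Crick pairings of several copies of a word, with no
temperature. The scale $L/\ln L$ and the idea of pairing subwords of
logarithmic length are taken from their work. Here the quenched matrix models
are treated at all temperatures.

Let $w_1,w_2,\dots$ be independent letters from a finite alphabet with law
$p>0$, and let $\mu$ denote the resulting law of a word of any length. The
pair weights are $v(s,s')=v(s',s)>0$, and $D>0$ is a bound on
$\max\ln v-\min\ln v$. A \emph{structure} $\pi$ is a set of disjoint pairs in
$\{1,\dots,L\}$. Gap $j$ is the piece of backbone after base $j$, and gaps $0$
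and $L$ are identified. The \emph{loops} of $\pi$ are the classes of gaps
generated by $j-1\sim j$ for each unpaired base $j$, and by $i-1\sim j$ and
$i\sim j-1$ for each pair $i<j$. If there are $k$ pairs and $\lambda$ loops,
the genus is given by $2g=k+1-\lambda$. The partition function is
\begin{equation}
Z_L(N)=\sum_\pi W(\pi)\,N^{-2g(\pi)},\qquad
W(\pi)=\tau^{n(\pi)}\prod_{(i,j)\in\pi}v(w_i,w_j).
\label{Z}
\end{equation}
Two models of this form are considered, and every result holds for both.

(I) In the \emph{Gaussian model} all structures are allowed and $\tau=1$. Then
Eq.~(\ref{Z}) is the Wick expansion of
$\frac1N\langle\Tr\prod_i(1+\phi_i)\rangle$ for Hermitian Gaussian matrices
with covariances $V_{ij}/N$, where $V_{ij}=v(w_i,w_j)$ for $i\ne j$ \cite{OZ}.
The diagonal of $V$ does not enter and is chosen to make $V$ positive.

(II) In the \emph{chiral Penner model} each pair must enclose an even number of
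paired bases. Call a gap white or black according as an even or odd number of
paired bases precedes it. Each loop then has one colour, and $n(\pi)$ is the
number of black loops. The coupling $\tau>0$ is fixed. For $\tau=N'/N$,
Eq.~(\ref{Z}) is the Wick expansion of the same observable with
$\phi_i=\bigl(\begin{smallmatrix}0&B_i\\B_i^\dagger&0\end{smallmatrix}\bigr)$,
where the $B_i$ are complex Gaussian $N\times N'$ matrices and the trace is
over the first block. If $V_{ij}=2v$ is constant, the squared singular values
have the Penner weight $y^{N'-N}e^{-Ny/2v}$ of the even sector of \cite{GBD},
and $\tau=1+1/2N$ gives their Table~I. So (II) is a heteropolymer version of
the partition function evaluated there. The version with a separate
determinant at each site is not considered.

Three deletions preserve the genus: deleting an unpaired base, a pair of
adjacent bases, or one of two stacked pairs $(i,j)$, $(i+1,j-1)$. Applying
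them as long as possible leaves the \emph{shape} of $\pi$ \cite{shape}. The
order does not matter, since two available deletions either commute or give the
same diagram. Let $W_\alpha$ be the total weight $\sum W(\pi)$ of the allowed
structures of shape $\alpha$, and define the \emph{reduced genus} by
\begin{equation}
\hat g=2g\,\frac{\ln L}{L}.
\end{equation}
The results are (i) the asymptotics of $\sum_{\hat g\le\theta}W_\alpha^x$ for
all $x,\theta>0$, (ii) the free energy in the two regions of $N$, and (iii) a
criterion for freezing of the shape, which gives the glass transition.

One standard estimate is used throughout \cite{McD}. If a function $X$ of $M$
independent letters changes by at most $D$ when one letter is changed, then
$\ln\E e^{t(X-\E X)}\le MD^2t^2/8$. Consequently
\begin{equation}
\mathbb P(|X-\E X|>\epsilon M)\le2e^{-2\epsilon^2M/D^2},\qquad
\E_QX-\E X\le D\sqrt{M\,\KL(Q)/2},
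\label{conc}
\end{equation}
where $Q$ is any law of the letters and $\KL(Q)$ is its relative entropy with
respect to $\mu$. Constants $C,c>0$ may depend on the fixed parameters, but
not on the lengths of words.

\section{Two planar strands}

Let $Z^0(w)$ be the genus zero part of Eq.~(\ref{Z}) for a word $w$. All planar
structures are allowed in both models. A \emph{coupling} is a joint law of two
words $u,u'$, each of which has law $\mu$. Its mutual information $I(u;u')$ is
its relative entropy with respect to $\mu\otimes\mu$. For $r\ge0$ and $a>0$ put
\begin{equation}
\cE(r)=\lim_{m\to\infty}\frac1{2m}
\max\bigl\{\E\ln Z^0(uu'):\ |u|=|u'|=m,\ I(u;u')\le2mr\bigr\},\qquad
f(a)=\max_{r\ge0}\,[\cE(r)-ar],
\label{E}
\end{equation}
where the first maximum is over couplings. Thus $\cE(0)$ is the usual quenched
free energy of secondary structures, in units of $-T$.

Two variants of $Z^0(uu')$ are needed. Let $Y(u,u')$ be the part in which the
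gap between $u$ and $u'$ is white. Let $\tilde Y(u,u')$ be the sum in which
every planar structure is counted twice, once with its colouring and once with
the two colours exchanged.

\begin{lemma}\label{lemE}
The limit in Eq.~(\ref{E}) exists. The function $\cE$ is bounded, continuous,
concave and nondecreasing, and
\begin{equation}
0\le\cE(0)\le\cE(r)\le\cE(0)+D\sqrt{r/2}.
\label{sqrt}
\end{equation}
For any coupling of two words of any lengths $\ell,\ell'\ge0$,
\begin{equation}
\E\ln\tilde Y(u,u')-aI(u;u')\le(\ell+\ell')f(a)+C.
\label{ribbon}
\end{equation}
\end{lemma}

\pf We have $1\le Y\le Z^0\le\tilde Y\le C^{\ell+\ell'+1}$. Rotating the
backbone gives $Y(u,u')=Y(u',u)$. Inserting one structure into the white middle
gap of another gives the nesting inequality
\begin{equation}
Y(u_1u_2,u_2'u_1')\ge Y(u_1,u_1')\,Y(u_2,u_2').
\label{nest}
\end{equation}
Also $\tilde Y(u,u')\le C\,Y(s_1us_2,s_3u's_4)$ for any four letters. To see
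this, pair $s_1$ with $s_4$ if the outer gap is black, and pair $s_2$ with
$s_3$ if the middle gap is black. This map is injective and preserves the
number of black loops.

Let $E_m(r)$ be the maximum in Eq.~(\ref{E}) with $Y$ in place of $Z^0$.
Information adds when independent couplings are nested, so $E_m(r)$ is
superadditive in $m$. Hence $E_m(r)/2m$ converges to its supremum, which we
call $\cE(r)$ for the moment. Given a coupling with lengths $\ell,\ell'$ and
information $I$, add four independent letters as above. Then nest it with an
independent copy in which the two strands are exchanged. The result is a
coupling of two words of length $M=\ell+\ell'+4$ with information $2I$.
Therefore
\[
\E\ln\tilde Y(u,u')\le M\cE(I/M)+C.
\]
This gives Eq.~(\ref{ribbon}). With $\ell=\ell'=m$ and $Y\le Z^0\le\tilde Y$ it
also identifies $\cE$ with the limit in Eq.~(\ref{E}). Each $E_m$ is concave
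because $I$ is convex on the set of couplings. Eq.~(\ref{sqrt}) follows from
Eq.~(\ref{conc}), and gives continuity at $0$. \done

For $\theta>0$, let $a_*(\theta)$ denote the left derivative of $\cE$ at
$\theta$.

\section{Asymptotics of the quenched partition function}

\begin{theorem}\label{main}
For all $x>0$ and $\theta>0$, almost surely,
\begin{equation}
\lim_{L\to\infty}\frac1L\ln\sum_{\alpha:\ \hat g(\alpha)\le\theta}W_\alpha^x
=\Phi(x,\theta):=\max_{0\le r\le\theta}\,[\,x\,\cE(r)+\theta-r\,].
\label{Phi}
\end{equation}
\end{theorem}

At $x=1$ this is the free energy of the structures with $\hat g\le\theta$. The
formula has the form familiar from the random energy model, with $x$ counting
copies of the chain that share a shape \cite{REM}. There are about
$e^{\theta L}$ shapes, and the chain can give up $rL$ of this entropy in order
to bring together strands that share information $r$ per base. The proof takes
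the next three subsections.

\subsection{Combinatorics}

Let $\varepsilon_g(k)$ be the number of perfect matchings of $2k$ points with
genus $g$. The Harer--Zagier recursion \cite{HZ} is
\[
(k+1)\varepsilon_g(k)=(4k-2)\varepsilon_g(k-1)
+(2k-1)(k-1)(2k-3)\varepsilon_{g-1}(k-2).
\]
It gives $\varepsilon_g(k)\le4\varepsilon_g(k-1)+4k^2\varepsilon_{g-1}(k-2)$.
By induction,
\begin{equation}
\varepsilon_g(k)\le5^kk^{2g},\qquad\text{and hence}\qquad
\sum_{\pi:\ g(\pi)=g}W(\pi)\le C^LL^{2g}.
\label{count}
\end{equation}

Let $\alpha$ be a shape of genus $g\ge1$ with $k$ pairs. A loop that does not
contain gap $0$ has at least three gaps, because one gap would mean an adjacent
pair and two would mean stacked pairs. Thus $2k\ge3(k-2g)+1$, so $k<6g$.

If $\pi$ has shape $\alpha$, the chain can be cut into $2k$ consecutive
intervals, matched by $\alpha$ into $k$ \emph{ribbons}, so that:\\
(i) each pair of $\pi$ lies within one ribbon;\\
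(ii) the pairs within a ribbon do not cross;\\
(iii) in each ribbon some pair joins the two intervals.\\
This holds for $\alpha$ itself, and it survives the undoing of each deletion.
An unpaired base or an adjacent pair is put in the interval of a neighbouring
base. The two bases of a stacked pair are put in the intervals of their
neighbours in the pair on which it is stacked.

Fix one such cutting for each $\pi$, and call the matched intervals its
\emph{skeleton} $S$. For $g=0$ use a single ribbon whose second interval is
empty. Let $W_S$ be the total weight of the structures with skeleton $S$. If
$u_j,u_j'$ are the two words read along the $j$th ribbon, then
\begin{equation}
W_S\le C^k\prod_{j=1}^k\tilde Y(u_j,u_j').
\label{factor}
\end{equation}
In the Gaussian model this follows from (i) and (ii). In the Penner model the
colours change at each paired base and match across the pair in (iii), so each
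ribbon inherits one of its two colourings. The loops of $\pi$ that avoid the
ends of the intervals are exactly the loops of the ribbons that avoid them. On
either side there are at most $2k$ other loops, which accounts for $C^k$.

Finally, suppose that $g\le G$, where $G=G(L)=o(L)$. Then each shape has at
most $\binom{L+2k}{2k}=e^{o(L)}$ skeletons. By Eq.~(\ref{count}) there are at
most $L^{2g}e^{o(L)}$ skeletons of genus $g$, uniformly in $g\le G$.

\subsection{Upper bound}

\begin{lemma}\label{upper}
Let $a,\epsilon>0$ and $G=o(L)$. Almost surely, for all large $L$,
\begin{equation}
\sum_{\alpha:\ g(\alpha)\le G}L^{-2g(\alpha)}\,W_\alpha^{1/a}
\le e^{L(f(a)+\epsilon)/a}.
\label{frac}
\end{equation}
\end{lemma}

\pf A direct average would include atypical sequences. As in Morita's
constrained annealing \cite{Morita}, they are removed by subtracting
potentials of mean zero.

Sinkhorn's theorem \cite{Sink} states that the rows and columns of a strictly
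positive matrix can be rescaled to have any prescribed positive sums with equal
totals. So for each pair of lengths $\ell,\ell'$ there are functions
$\varphi,\psi$ of mean zero under $\mu$, and a constant $F$, such that
\[
P(u,u')=\mu(u)\mu(u')
\exp\frac{\ln\tilde Y(u,u')-\varphi(u)-\psi(u')-F}{a}
\]
is a coupling. Its information satisfies $aI=\E_P\ln\tilde Y-F$, so
$F\le(\ell+\ell')f(a)+C$ by Eq.~(\ref{ribbon}). The condition on the first
marginal reads
\[
e^{\varphi(u)/a}=\sum_{u'}\mu(u')\,\tilde Y(u,u')^{1/a}e^{-(\psi(u')+F)/a}.
\]
Hence $\varphi$ changes by at most $D$ when one letter changes, and so does
$\psi$.

For a skeleton $S$ put $\Psi_S(w)=\sum_j[\varphi(u_j)+\psi(u_j')]$, using the
potentials that belong to the lengths of each ribbon. As a function of $w$,
$\Psi_S$ does not record which intervals are matched. It is determined by
listing, for each interval, its length, the length of its partner, and which
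of the two comes first. So for $g\le G$ the number of different functions
$\Psi_S$ is at most
\[
\sum_{k\le6G+1}4^k\binom{L+2k}{2k}^2=e^{o(L)}.
\]
Each has mean zero and changes by at most $D$ with one letter. By
Eq.~(\ref{conc}), all of them are at most $\epsilon L/3$, except with
probability $e^{-cL}$.

For fixed $S$ the words on different intervals are independent. Since each $P$
has total mass one, Eq.~(\ref{factor}) gives
$\E\,(W_Se^{-\Psi_S})^{1/a}\le e^{Lf(a)/a+o(L)}$. By the count of skeletons and
Markov's inequality,
\[
\sum_{S:\ g(S)\le G}L^{-2g(S)}\bigl(W_Se^{-\Psi_S}\bigr)^{1/a}
\le e^{L(f(a)+\epsilon/3)/a},
\]
except with probability $e^{-cL}$. Also $W_\alpha\le e^{o(L)}\max_SW_S$, where
$S$ runs over the skeletons of $\alpha$. The Borel--Cantelli lemma now gives
Eq.~(\ref{frac}). \done

To bound the left side of Eq.~(\ref{Phi}), take $a=\max\{1/x,a_*(\theta)\}$.
Since $ax\ge1$, and $L^{2g}\le e^{\theta L}$ when $\hat g\le\theta$,
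\[
\sum_{\hat g\le\theta}W_\alpha^x
\le\Bigl(\sum_{\hat g\le\theta}W_\alpha^{1/a}\Bigr)^{ax}
\le e^{Lx(f(a)+a\theta+\epsilon)}.
\]
If $a=a_*(\theta)$, concavity gives $f(a)+a\theta=\cE(\theta)$. Otherwise
$a=1/x$, and the maximum defining $f(a)$ is attained in $[0,\theta]$. In both
cases $x(f(a)+a\theta)\le\Phi(x,\theta)$.

\subsection{Lower bound}

Fix $0\le r<r'<\theta$, an integer $m$, and a coupling $P$ that attains
$E_m(r)$. Put
\[
q=\Bigl\lfloor\frac{\theta L}{\ln L}\Bigr\rfloor,\qquad
b=\Bigl\lfloor\frac{L/(2q)-2}{m}\Bigr\rfloor .
\]
Then $\ln q!\sim\theta L$, $2mbq\sim L$ and $2mb\sim\theta^{-1}\ln L$.

(i) \emph{A family of structures.} Cut the chain into $2q$ blocks of length
$mb+2$, and leave the remaining $o(L)$ bases unpaired. Read the $j$th of the
first $q$ blocks as two spare bases followed by a word $u_j$. Read the $j$th of
the last $q$ blocks as a word $u_j'$ followed by two spare bases. For a
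permutation $\sigma$ of $\{1,\dots,q\}$, join the spare bases of $u_j$ and
$u'_{\sigma(j)}$ by two stacked pairs, and add any structure counted by
$Y(u_j,u'_{\sigma(j)})$.

Each block then contains an even number of paired bases. So the resulting
structure is allowed in both models, and its black loops stay within single
ribbons. The deletions reduce each ribbon to one pair. Thus the shape
$\alpha(\sigma)$ depends only on $\sigma$, and it has $2g\le q$, so
$\hat g\le\theta$. Moreover
\[
W_{\alpha(\sigma)}\ge c^q\prod_jY(u_j,u'_{\sigma(j)}).
\]
The permutation is recovered from its shape by giving the number of parallel
pairs that replace each pair, the remaining pairs being nested at the centre.
So each shape arises from at most $2^q$ permutations, and
\begin{equation}
\ln\sum_{\hat g\le\theta}W_\alpha^x\ge X-o(L),\qquad
X=\ln\sum_\sigma\prod_jY(u_j,u'_{\sigma(j)})^x.
\label{X}
\end{equation}

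(ii) \emph{A coupling of two blocks.} Nest $b$ independent copies of $P$. By
the law of large numbers, the set on which the density of this coupling with
respect to $\mu\otimes\mu$ exceeds $e^{2mbr'}$ has mass $\delta_b\to0$. If
$\delta_b>0$, replace this part by $\nu\otimes\nu'/\delta_b$, where $\nu,\nu'$
are its marginals. The result is a coupling $P'$, with density $R$. The
densities of $\nu$ and $\nu'$ are at most $1$ and have mean $\delta_b$, so the
added part has $L^2$ norm at most $1$. Hence
\[
\Lambda:=\E_{\mu\otimes\mu}R^2\le2e^{2mbr'}+2=L^{r'/\theta+o(1)}.
\]
By Jensen's inequality the information of $P'$ is at most $\ln\Lambda$. By
Eq.~(\ref{nest}), $\E_{P'}\ln Y\ge bE_m(r)-o(b)$.

(iii) \emph{Planting.} Choose $\sigma$ uniformly, and then draw the pairs
$(u_j,u'_{\sigma(j)})$ independently from $P'$. Let $Q$ be the resulting law of
the words. The mutual information between $\sigma$ and the words is at most the
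mean relative entropy of their conditional law with respect to $\mu$, which is
at most $q\ln\Lambda$. So the entropy of $\sigma$ given the words is at least
$\ln q!-q\ln\Lambda$. Use the conditional law of $\sigma$ in the Gibbs
variational principle for $X$. This gives
\begin{equation}
\E_QX\ge xq\,\E_{P'}\ln Y+\ln q!-q\ln\Lambda
\ge L\Bigl[x\frac{E_m(r)}{2m}+\theta-r'-o(1)\Bigr].
\label{planted}
\end{equation}

(iv) \emph{Removing the planting.} The following second moment computation is
known from the broken sample problem \cite{BaiHsing}. The density of $Q$ is
$\frac1{q!}\sum_\sigma\prod_jR(u_j,u'_{\sigma(j)})$. As an operator on
$L^2(\mu)$, $R$ is a conditional expectation, so its singular values are at
most $1$. Hence $\Tr(RR^*)^i\le\Tr RR^*=\Lambda$ for all $i\ge1$. In the square
of the density, the term indexed by $\sigma,\sigma'$ has mean
$\prod\Tr(RR^*)^i$, with one factor for each cycle of $\sigma^{-1}\sigma'$, of
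length $i$. Therefore
\[
\E_\mu\Bigl(\frac{dQ}{d\mu}\Bigr)^2
\le\frac1{q!}\sum_\sigma\Lambda^{\mathrm{cycles}(\sigma)}
=\prod_{j=1}^q\Bigl(1+\frac{\Lambda-1}j\Bigr)\le(eq)^\Lambda .
\]
Thus $\KL(Q)\le\Lambda\ln(eq)$, which is $o(L)$ because $r'<\theta$.

The function $X$ changes by at most $xD$ with one letter. By Eq.~(\ref{conc}),
$\E_\mu X\ge\E_QX-o(L)$, and $X=\E_\mu X+o(L)$ almost surely. Combine this with
Eqs.~(\ref{X}) and (\ref{planted}), let $r'\downarrow r$ and $m\to\infty$, and
take the supremum over $r<\theta$. As $\cE$ is continuous, this proves
Theorem~\ref{main}. \done

\subsection{Large $N$}

\begin{theorem}\label{large}
Let $N/L\to\infty$ and $\ln N/\ln L\to a\in[1,\infty]$, and put
$f(\infty)=\cE(0)$. Then, almost surely,
\[
\frac1L\ln Z_L(N)\to f(a).
\]
If $1<a<\infty$, then almost surely the Gibbs probability that $\hat g$ lies in
any given neighbourhood of the set of maximizers of $\cE(r)-ar$ tends to one.
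\end{theorem}

\pf Let $a<\infty$, and put $G=KL/\ln(N/L)=o(L)$. If $K$ is large,
Eq.~(\ref{count}) shows that the genera above $G$ contribute at most $e^{-L}$,
whereas $Z_L(N)\ge1$. For $g\le G$ we have $N^{-2g}\le L^{-2ag}e^{o(L)}$. For
$a=1$ this is because $N\ge L$, and for $a>1$ it is because $G=O(L/\ln L)$.
Lemma~\ref{upper} therefore gives
\begin{equation}
\sum_{g\le G}N^{-2g}W_\alpha
\le\Bigl[\sum_{g\le G}\bigl(N^{-2g}W_\alpha\bigr)^{1/a}\Bigr]^a
\le e^{Lf(a)+o(L)}.
\label{canon}
\end{equation}
Conversely, by Theorem~\ref{main} the structures with $\hat g\le\theta$
contribute at least $\exp L[\Phi(1,\theta)-a\theta-o(1)]$. Here
\begin{equation}
\Phi(1,\theta)-a\theta
=\max_{0\le r\le\theta}\,[\cE(r)-ar-(a-1)(\theta-r)]
\label{rate}
\end{equation}
is continuous on $[0,\infty)$ and has maximum $f(a)$. This proves the limit.

If $a>1$, Eq.~(\ref{rate}) equals $f(a)$ only when $\theta$ itself maximizes
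$\cE(r)-ar$. The range of $\hat g$ with $g\le G$ is bounded. Divide it into
intervals of small width $\eta$. The interval ending at $\theta$ contributes at
most $\exp L[\Phi(1,\theta)-a\theta+a\eta+o(1)]$, which proves the
concentration of $\hat g$.

For $a=\infty$, use that $Z_L(N)$ is nonincreasing in $N$ and at least $Z^0$,
and that $f(a)\le\cE(0)+D^2/(8a)$ by Eq.~(\ref{sqrt}). \done

\subsection{Small $N$}

In the other region of $N$, couplings of single letters suffice. Put
$\kappa=1$ in the Gaussian model and $\kappa=2$ in the Penner model.

\begin{theorem}\label{small}
If $1\le N=o(L)$, then almost surely
\begin{equation}
\frac1L\ln Z_L(N)-\frac12\ln\frac L{\kappa eN}\ \to\
\frac12\max\,[\,\E\ln v(s,s')-I(s;s')\,],
\label{single}
\end{equation}
where the maximum is over couplings of two letters of law $p$.
\end{theorem}

\pf Let $A=\sum_\pi N^{-k}\prod v$, where $\pi$ runs over allowed structures
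and $k$ is its number of pairs. Let $A_j$ be the part of $A$ with $j+1$ loops.
In such a structure, choose $j$ pairs that form a spanning tree on the loops.
Removing them leaves one loop, along which they do not cross. So they can be
recovered from the other pairs and their $2j$ ends in at most $4^j$ ways.

These ends can be paired again in at least $j!$ allowed ways, each changing
$\prod v$ by a factor of at most $e^{Dj}$. (In the Penner model, match the $j$
ends of odd rank among the paired bases with the $j$ ends of even rank.) Double
counting gives $j!A_j\le(4e^D)^j\binom LjA$, so
\[
A_j\le A\,(CL)^j/(j!)^2 .
\]
A term of $Z_L(N)$ is the corresponding term of $A$ times $N^j\tau^n$, where
$n\le j$. Hence $Z_L(N)\le Ae^{C\sqrt{LN}}$. The terms with $j\le C\sqrt L$
carry at least half of $A$, so also $Z_L(N)\ge Ae^{-C\sqrt L}$.

It remains to evaluate $A$. The structures with $d$ unpaired bases contribute
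at most $C^L(L/N)^{(L-d)/2}$, while $A\ge C^{-L}(L/N)^{(L-1)/2}$. So we may
restrict to $d\le CL/\ln(L/N)=o(L)$. There are then $e^{o(L)}$ possible sets of
unpaired positions. By Eq.~(\ref{conc}), almost surely and uniformly in this
set, the paired letters of odd rank and those of even rank each have empirical
law $p+o(1)$. By Stirling's formula, the number of allowed matchings of these
letters with a given empirical law of pairs, of information $I$, is
$(L/\kappa e)^ke^{-kI+o(L)}$. In the Gaussian model this law is symmetric,
which does not affect the maximum in Eq.~(\ref{single}). There are only
polynomially many such laws, and $(L/\kappa eN)^k$ is largest at
$k=\lfloor L/2\rfloor$. Eq.~(\ref{single}) follows. \done

\section{Multiple solutions}

The shapes play the role of the competing solutions sought in \cite{GBD}. Their
effective number is measured by $H_L=-\sum_\alpha p_\alpha\ln p_\alpha$, where
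$p_\alpha$ is the Gibbs probability of the shape $\alpha$ for the given
sequence.

\begin{theorem}\label{entropy}
(i) Let $\theta>0$, and let the Gibbs measure be proportional to $W(\pi)$ on
the structures with $\hat g\le\theta$. Almost surely, every limit point of
$H_L/L$ equals $\theta-r$ for some maximizer $r$ of $\cE(r)-r$ on $[0,\theta]$.
In particular, $\liminf H_L/L>0$ if $a_*(\theta)<1$, and $H_L=o(L)$ if
$a_*(\theta)>1$.

(ii) For the Gibbs measure of $Z_L(N)$ with $N=L^{a+o(1)}$ and $1<a<\infty$,
almost surely $H_L=o(L)$.
\end{theorem}

\pf The R\'enyi entropy $(1-x)^{-1}\ln\sum p_\alpha^x$ is at least $H_L$ for
$x<1$, and at most $H_L$ for $x>1$.

(i) By Theorem~\ref{main}, the R\'enyi entropy per base tends to
$[\Phi(x,\theta)-x\Phi(1,\theta)]/(1-x)$. Let $r_x$ attain the maximum in
$\Phi(x,\theta)$. Using $r_x$ as a trial point in $\Phi(1,\theta)$ gives
\[
\Phi(x,\theta)-x\Phi(1,\theta)\le(1-x)(\theta-r_x).
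\]
So $\limsup H_L/L\le\theta-r_x$ for $x<1$, and $\liminf H_L/L\ge\theta-r_x$ for
$x>1$. As $x\to1$, the limit points of $r_x$ maximize $\cE(r)-r$ on
$[0,\theta]$. These maximizers form a closed interval. It equals $\{\theta\}$
if $a_*(\theta)>1$, and it does not contain $\theta$ if $a_*(\theta)<1$.

(ii) Condition on $g\le G$, with $G$ as in the proof of Theorem~\ref{large}. By
Eq.~(\ref{canon}) and that theorem, the R\'enyi entropy of order $1/a$ is
$o(L)$. The event $g>G$ has probability at most $e^{-L}$, and there are at most
$L^L$ shapes. So removing the conditioning adds $O(1)$ to the entropy. \done

For a homopolymer $\cE$ is constant. Then $H_L/L\to\theta$ in case (i) at every
temperature, and $\hat g\to0$ in case (ii). A random sequence behaves
differently.

\section{Glass transition}

Take the four bases A, U, G, C with equal probabilities. Let $v=e^{1/T}$ for
the Watson--Crick pairs AU and GC, and $v=1$ for all other pairs. Put
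\[
\theta_c=\tfrac14\ln3 .
\]
In this section $C$ depends only on $\tau$, and in particular not on $T$.

\begin{theorem}\label{glass}
For this choice of $p$ and $v$, and any fixed $\tau$, the following hold.

(i) Let $0<\theta<\theta_c$, and restrict to structures with $\hat g\le\theta$.
If $T>1/\sqrt{2\theta}$, then $\liminf H_L/L>0$ almost surely. There is
$T_1>0$ such that, if $T<T_1$, then $H_L=o(L)$ almost surely.

(ii) For every $\theta\in(0,\theta_c)$, with at most one exception, the free
energy $\Phi(1,\theta)$ fails to be analytic at some $T\in(0,\infty)$.

(iii) For each $\epsilon>0$ there is $T_0>0$ with the following property. If
$N=L^{a+o(1)}$, $1<a<\infty$ and $T<T_0/a$, then $f(a)>\cE(0)$, and almost
surely the Gibbs probability of
\[
\theta_c-\epsilon\le\hat g\le\theta_c+C/a
\]
tends to one.
\end{theorem}

The proof uses the information needed to pair almost every base.

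\begin{lemma}\label{cold}
We have $\cE(r)\le\frac1{2T}+C$ for all $r$, and
$\cE(\theta_c)\ge\frac1{2T}-C$. For each $r<\theta_c$ there is $\gamma(r)>0$,
independent of $T$, such that $\cE(r)\le\frac{1-\gamma(r)}{2T}+C$.
\end{lemma}

\pf Let $\rho(w)$ be the least number of unpaired bases in a planar structure
on $w$ that uses only Watson--Crick pairs. There are at most $3^{|w|}$ planar
structures, so
\begin{equation}
\Bigl|\ln Z^0(w)-\frac{|w|-\rho(w)}{2T}\Bigr|\le C|w|.
\label{ground}
\end{equation}
This gives the first bound.

Regard complementary bases as inverse generators of the free group of rank two.
Then $\rho(w)$ depends only on the group element represented by $w$
\cite[Lemma 8]{GK}. Adding a random letter lengthens a nonempty reduced word
with probability $3/4$, and otherwise shortens it. So the reduced form $[u]$ of
a random word of length $m$ has length $m/2+o(m)$, in probability and in mean.
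Given its length, $[u]$ is uniformly distributed.

For the second bound, draw $u'$ from $\mu$ conditioned on $[u']=[u]^{-1}$. This
is a coupling with $\rho(uu')=0$. Its information is the entropy of $[u]$,
which is $\frac m2\ln3+o(m)=2m\theta_c+o(m)$. The bound follows from
Eq.~(\ref{ground}) and the continuity of $\cE$.

For the third bound, let $\mathcal B$ be the event that $\rho(uu')\le\delta m$
and that both $[u]$ and $[u']$ have length at least $(\frac12-\delta)m$. On
$\mathcal B$, the concatenation $[u][u']$ carries a planar Watson--Crick
structure with at most $\delta m$ unpaired bases and at least $(1-3\delta)m/2$
pairs. Each innermost pair encloses an unpaired base or the junction of the two
reduced words, so there are at most $\delta m+1$ innermost pairs. Such a
structure is determined by its unpaired positions and by the at most
$2\delta m+2$ places where opening and closing ends alternate. For large $m$
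there are therefore at most $e^{\eta(\delta)m}$ of them, where
$\eta(\delta)\to0$ as $\delta\to0$.

Under $\mu\otimes\mu$, condition on the two reduced lengths and reveal the
letters of $[u][u']$ from left to right. Each closing base is complementary to
its partner with conditional probability at most $1/3$. Hence
\[
(\mu\otimes\mu)(\mathcal B)\le e^{\eta(\delta)m}\,3^{-(1-3\delta)m/2}.
\]
Given $r<r'<\theta_c$, fix $\delta$ so small that this is at most $e^{-2mr'}$.
For any coupling $P$ with $I\le2mr$, the entropy inequality gives
\[
P(\mathcal B)\le\frac{I+\ln2}{-\ln(\mu\otimes\mu)(\mathcal B)}
\le\frac r{r'}+o(1).
\]
The conditions on the lengths involve only the marginals, so they hold with
probability tending to one. Thus
$\E_P\,\rho(uu')\ge(1-r/r'-o(1))\,\delta m$, and Eq.~(\ref{ground}) completes
the proof. \done

\noindent\emph{Proof of Theorem~\ref{glass}.} Here $D=1/T$. For
$0<\theta<\theta_c$, concavity, Eq.~(\ref{sqrt}) and Lemma~\ref{cold} give
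\begin{equation}
\frac{\gamma(\theta)/(2T)-2C}{\theta_c-\theta}
\le\frac{\cE(\theta_c)-\cE(\theta)}{\theta_c-\theta}
\le a_*(\theta)\le\frac{\cE(\theta)-\cE(0)}\theta
\le\frac1{T\sqrt{2\theta}}.
\label{slope}
\end{equation}
Part (i) now follows from Theorem~\ref{entropy}(i).

For (ii), take $0<\theta<\theta'<\theta_c$. At all sufficiently high $T$ both
slopes are below $1$. Then $\Phi(1,\theta)=f(1)+\theta$, and likewise for
$\theta'$, so
\[
\Phi(1,\theta')-\Phi(1,\theta)=\theta'-\theta.
\]
At sufficiently low $T$ both slopes exceed $1$. The same difference is then
$\cE(\theta')-\cE(\theta)$, which is greater than $\theta'-\theta$. So the two
free energies cannot both be analytic on $(0,\infty)$.

For (iii), we may assume $\epsilon<\theta_c$. By Eq.~(\ref{slope}) there is
$T_0$ such that $a_*(\theta_c-\epsilon/2)>a$ whenever $a>1$ and $T<T_0/a$.
Every maximizer $r$ of $\cE(r)-ar$ is then at least $\theta_c-\epsilon/2$. In
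particular $0$ is not a maximizer, so $f(a)>\cE(0)$. Also
$a(r-\theta_c)\le\cE(r)-\cE(\theta_c)\le2C$ by Lemma~\ref{cold}.
Theorem~\ref{large} gives the claim, after enlarging $C$. \done

\section{Conclusions}

For independent, identically distributed bases and positive pair weights, the
two matrix models have the following behaviour. (i) The two regions of $N$ are
separated by $N\asymp L$. Below it the free energy is given by a coupling of
two letters. Above it the free energy is given by a coupling of two long planar
strands, in which a unit of mutual information costs $\ln N/\ln L$. (ii) At
reduced genus at most $\theta$, the entropy of the shape is extensive when
$a_*(\theta)<1$ and is $o(L)$ when $a_*(\theta)>1$. For the four-letter
Watson--Crick model with $0<\theta<\frac14\ln3$, both cases occur as the
temperature varies. In this sense the glassiness suggested in \cite{GBD} is
present for a random sequence, with or without the Penner coupling, and is
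absent for a homopolymer. (iii) In the same model with $N=L^{a+o(1)}$ and
$1\ll a\ll1/T$, the genus is close to $(\ln3)L/(8\ln L)$, and the free energy
differs from its planar value.

Several questions remain open. The function $\cE$ is defined by a limit, and no
closed form is obtained, even for $\cE(0)$. The window $N\asymp L$ is not
treated. It is not shown that there is only one transition temperature, or what
its order is. The transition concerns pseudoknot shapes, and the results do not
address the molten-to-glass transition of planar structures studied in
\cite{BH}.

\end{document}
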